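# UNIQUENESS OF SPARSE NON-NEGATIVE MATRIX FACTORIZATION IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sparse non-negative matrix factorization (sNMF), a data matrix is written as $WH$ with non-negative factors, where the $n$ rows of $H$, the sources, have a prescribed sparseness. Theis, Stadlthanner and Tanaka proved uniqueness for $n=2$, and for larger $n$ among solutions related by a non-negative matrix. Here uniqueness among all solutions is proved in arbitrary dimension, for any linearly independent sources, under conditions on $W$ alone. Five sources are recovered once their pairwise mixtures are observed, whatever the proportions, and five cannot be replaced by four. A second condition admits mixtures of half of the sources and gives the exact scattering threshold for even $n$. Some condition is necessary: for $n\ge3$, every strictly positive solution belongs to a continuum of solutions.

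## 1. INTRODUCTION

Hoyer's sparse NMF [6] fixes the ratio of the 1-norm to the 2-norm of each source. Its uniqueness was studied by Theis, Stadlthanner and Tanaka [11, theorem 3.3]. They showed that two non-degenerate solutions $WH=\tilde W\tilde H$ agree up to permutation and scaling if $n=2$ or if $\tilde W^{-1}W\ge0$. They expected the remaining indeterminacies to have measure zero. For $n\geq 3$ their hypothesis restricts the unknown second solution, and we know of no later result that removes it.

The theory of plain NMF has since advanced considerably [2, 5, 7, 8]. In particular, NMF is unique if both factors are sufficiently scattered [7]. However, uniqueness of plain NMF requires zeros in both factors [5, theorem 2], so it never holds for positive sources. One sufficiently scattered factor is enough if a volume is minimized [1, 3], but that is a different model. We will see that a sufficiently scattered $W$ is not enough when the sparseness of $H$ is prescribed.

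In section 2 we describe sparseness by a Lorentzian bilinear form and prove three geometric lemmas. In section 3 we first show that for $n\ge3$ the indeterminacies have full measure, even if both factors have prescribed sparseness (theorem 3.3). We then prove the main result, theorem 3.5, which gives conditions on $W$ that force uniqueness for every $H$ of full rank. Three of its four conditions depend only on the positions of the zeros of $W$. The conclusion also excludes factorizations whose sources are less sparse, or more numerous but still linearly independent. Section 4 derives sharp thresholds.

## 2. THE SPARSENESS CONE

The sparseness of $x\in\mathbb R^T\setminus\{0\}$ is $(\sqrt T-\|x\|_1/\|x\|)/(\sqrt T-1)$, where $\|\cdot\|$ is the 2-norm. Fix $\sigma\in(0,1)$ and let $\tau:=\sqrt T-\sigma(\sqrt T-1)$. We write $e$ for an all-ones vector and $e_i$ for the unit vectors. Define

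$$[x,y]:=\tau^{-2}\langle e,x\rangle\langle e,y\rangle-\langle x,y\rangle,\qquad L:=\{x\mid\langle e,x\rangle\ge\tau\|x\|\}.$$

Since $\tau<\sqrt T$, this form has signature $(1,T-1)$, and $L$ is one of the two convex halves of $\{[x,x]\ge0\}$. Call $x$ *null* if $[x,x]=0$. A non-negative $x\neq0$ has sparseness at most $\sigma$ exactly when $x\in L$. Its sparseness equals $\sigma$ exactly when it is also null.

**Lemma 2.1.** *If $x,y\in L\setminus\{0\}$, then $[x,y]\ge0$, with equality only if $x$ is a positive multiple of $y$.*

*Proof.* We have $[x,y]\ge\|x\|\|y\|-\langle x,y\rangle$. □

### 2.1 Centering

Let $o\in L$ with $[o,o]=1$. On $o^\perp:=\{x\mid[x,o]=0\}$, the expression $x\cdot y:=-[x,y]$ is a scalar product. Each $h\in L\setminus\{0\}$ can be written as

$$h=[h,o]\,(o+x),\qquad [h,o]>0,\quad x\in o^\perp,\quad x\cdot x\le1, \tag{1}$$

and $x\cdot x=1$ if and only if $h$ is null. The next lemma is the weighted form of the well-known Möbius centering. Its proof follows the variational idea in [10].

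**Lemma 2.2.** *Let $h_i\in L$, $i\in A$, be linearly independent null vectors. Let $0<b_i<1/2$ with $\sum_i b_i=1$. Then $o$ can be chosen such that the vectors $x_i$ given by (1) satisfy $\sum_i b_ix_i=0$, and no two of them are collinear.*

*Proof.* The span $E$ of the $h_i$ contains a vector of positive square by lemma 2.1, so the form is non-degenerate on $E$. Consider $f(o):=\sum_i b_i\log[h_i,o]$ on $\{o\in E\cap L\mid[o,o]=1\}$.

By (1), $[h_i,o][h_j,o]\ge[h_i,h_j]/2\ge\delta$ for $i\ne j$, with $\delta>0$ independent of $o$. Hence for each $j$,

$$f(o)\ge(2b_j-1)\log[h_j,o]+(1-b_j)\log\delta.$$

On a sublevel set of $f$, all $[h_j,o]$ are therefore bounded away from zero. By the definition of $f$ they are then also bounded above. So the sublevel sets are compact, and $f$ has a minimum.

At the minimum, $\sum_i b_ih_i/[h_i,o]$ is a multiple of $o$, which means $\sum_i b_ix_i=0$. The $x_i$ span a space of dimension $|A|-1$, so this is their only linear relation up to scaling. It has $|A|\ge3$ non-zero coefficients, so no two $x_i$ are collinear. □

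### 2.2 Four vectors

We use the classical model of the four-dimensional Lorentz cone by Hermitian $2\times2$ matrices. In its quantum-mechanical form, this model was applied to nested tetrahedra in [9].

**Lemma 2.3.** *Let $y_1,\dots,y_4\in L$ be linearly independent, and let $t_{ij}>0$ satisfy $t_{ij}t_{ji}=1$ for $i\neq j$. Then $\sum_{j\ne i}t_{ij}y_j-y_i\in L$ for some $i$.*

*Proof.* The form has signature $(1,3)$ on the span of the $y_i$. We may thus identify this span with the Hermitian $2\times2$ matrices, such that $[x,x]$ is the determinant and $L$ corresponds to the positive semidefinite matrices. Let $Y_i$ correspond to $y_i$.

Suppose the claim is false. Then there are $\varphi_i\in\mathbb C^2$ with

$$\sum_{j\ne i}t_{ij}\,\varphi_i^*Y_j\varphi_i<\varphi_i^*Y_i\varphi_i=1.$$

Put $p_{ij}:=t_{ij}|\varphi_i^*Y_j\varphi_j|^2$ for $i\ne j$, and $p_{ii}:=0$. The Schwarz inequality gives $|\varphi_i^*Y_j\varphi_j|^2\le\varphi_i^*Y_j\varphi_i$. So all row sums of $P=(p_{ij})$ are less than 1.

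The matrices $\Pi_i:=Y_i\varphi_i\varphi_i^*$ are idempotent and have trace 1. Define $G$ by $g_{ij}:=\operatorname{tr}(\Pi_i\Pi_j)$ for $i\ne j$, and $g_{ii}:=0$. Since $t_{ij}t_{ji}=1$, we have $|g_{ij}|=\sqrt{p_{ij}p_{ji}}$. The positive vector $\pi^\top:=e^\top(I-P)^{-1}$ satisfies $\pi^\top P<\pi^\top$, whence

$$\sum_j|g_{ij}|\sqrt{\pi_j}\le\Big(\sum_jp_{ij}\Big)^{1/2}\Big(\sum_j\pi_jp_{ji}\Big)^{1/2}<\sqrt{\pi_i}.$$

The symmetric matrix $(|g_{ij}|)$ therefore has spectral radius less than 1. Consequently $G$ has operator norm less than 1.

On the other hand, the traceless complex $2\times2$ matrices form a space of dimension three. So $\sum_jz_j(\Pi_j-I/2)=0$ for some $z\in\mathbb C^4\setminus\{0\}$. Multiplying by $\Pi_i$ and taking traces gives

$$Gz=(\tfrac12ee^\top-I)z.$$

In dimension four the matrix on the right is orthogonal. Thus $\|Gz\|=\|z\|$, a contradiction. □

### 2.3 Separated pairs

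**Lemma 2.4.** *Consider $32s^2$ pairs $(x_i,y_i)$ of points in a Euclidean space, with $r_i:=\|x_i-y_i\|>0$. There is a set $S$ of $s$ indices such that either*

*(a) $\|x_i-y_l\|\ge r_i/5$ for all $i,l\in S$, or*

*(b) $\|x_i-y_l\|\ge r_l/5$ for all $i,l\in S$.*

*Proof.* Let $B_i$ be the open ball of radius $r_i/5$ around $x_i$. Suppose first that every point lies in fewer than $16s$ of these balls. Join $i$ and $l$ if $y_l\in B_i$ or $y_i\in B_l$. This graph has average degree at most $32s-2$. By Turán's theorem it has an independent set of size $s$, which satisfies (a).

Otherwise some point $z$ lies in $16s$ balls. For their indices, $\|y_i-z\|>4r_i/5>4\|x_i-z\|$. Set

$$\alpha_i:=\lfloor\log_2\|x_i-z\|\rfloor,\qquad\beta_i:=\lfloor\log_2\|y_i-z\|\rfloor\ge\alpha_i+2.$$

Color each integer black or white by an independent fair coin. Keep $i$ if $\beta_i$ is black and $\alpha_i-1,\alpha_i,\alpha_i+1$ are white; the latter requirement is void if $\alpha_i=-\infty$. Each index is kept with probability at least $1/16$, so some coloring keeps at least $s$ indices.

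For kept $i,l$ we have $|\alpha_i-\beta_l|\ge2$. Hence one of $\|x_i-z\|$ and $\|y_l-z\|$ is more than twice the other. It follows that $\|x_i-y_l\|\ge\|y_l-z\|/2\ge r_l/5$, which is (b). □

## 3. MATRIX FACTORIZATION

### 3.1 Sparse non-negative matrix factorization

Throughout, $X=WH$, where $W\ge0$ is an $m\times n$ matrix without zero rows, $H\ge0$ is an $n\times T$ matrix, and both have rank $n$. The rows $h_i$ of $H$ have sparseness $\sigma$. As in the uniqueness theorem of [11], no sparseness is prescribed for $W$ unless we say so. Our uniqueness results remain valid under that extra constraint, and by transposition the roles of the factors may be exchanged.

**Definition 3.1.** A *competitor* is a factorization $X=\tilde W\tilde H$ with non-negative factors such that the rows $\tilde h_k$ of $\tilde H$ are linearly independent and have sparseness at most $\sigma$. Their number is arbitrary. Source $i$ is *recovered* by the competitor if $h_i$ is a multiple of some $\tilde h_k$. The matrix $W$ is *identifying* if, for all $T$, $\sigma$ and $H$ as above, every competitor recovers every source.

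Since $X$ has rank $n$, every sNMF solution with $n$ sources is a competitor. Given a competitor, let $U:=W^+\tilde W$, where $W^+$ is a left inverse of $W$. Then

$$H=U\tilde H,\qquad WU=\tilde W\ge0, \tag{2}$$

the second equation because $\tilde H$ has independent rows. Put $c_{ik}:=[h_i,\tilde h_k]\ge0$. As $h_i$ is null,

$$\sum_ku_{ik}c_{ik}=0\qquad\text{for all }i. \tag{3}$$

**Lemma 3.2.** *Source $i$ is recovered if and only if row $i$ of $U$ is non-negative. In that case the row has exactly one non-zero entry, and different recovered sources have this entry in different columns.*

*Proof.* If the row is non-negative, choose $k$ with $u_{ik}>0$. Then $c_{ik}=0$ by (3), and lemma 2.1 applies. The other assertions follow from the linear independence of the rows of $\tilde H$ and of $H$. □

So if all sources are recovered, $\tilde W$ equals $W$ up to permutation, scaling and additional zero columns. For sources of full rank, lemma 3.2 is essentially cases (i) and (ii) of [11, theorem 3.3]. There the non-negativity of the transition matrix is assumed, whereas our task is to deduce it from $WU\ge0$.

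### 3.2 Indeterminacies

Call two solutions *equivalent* if they differ by permutation and scaling.

**Theorem 3.3** (Non-uniqueness)**.** *Let $n\ge3$, let $W$ and $H$ be strictly positive, and let the columns of $W$ have a common sparseness $\sigma_W$. Then $X$ has a continuum of inequivalent solutions with the same two sparseness values.*

*Proof.* Let $D:=([h_i,h_j])$. Define $D'$ in the same way from the columns of $W$, using the form on $\mathbb R^m$ that belongs to $\sigma_W$. Both matrices are symmetric, with zero diagonal and positive entries elsewhere.

For $V$ near $I$, the pair $(WV^{-1},VH)$ is positive. It is a solution exactly when $VDV^\top$ and $V^{-\top}D'V^{-1}$ have zero diagonal. Up to constant factors, the differentials of these $2n$ equations at $I$ are

$$G\mapsto\sum_jg_{ij}d_{ij}\quad(1\le i\le n),\qquad G\mapsto\sum_ig_{ij}d'_{ij}\quad(1\le j\le n).$$

If $n\ge4$ and they are independent, the solutions near $I$ form a manifold of dimension $n^2-2n$. After removing the scalings, $n(n-3)>0$ dimensions remain.

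In all other cases, $D'=BDB$ for a positive diagonal matrix $B$. For $n=3$ this holds because the three equations $b_ib_j=d'_{ij}/d_{ij}$ are solvable. For $n\geq4$, a linear dependence reads $\alpha_id_{ij}=\beta_jd'_{ij}$ for $i\ne j$. This forces all $\alpha_i,\beta_j$ to be non-zero and of one sign. By symmetry $\kappa:=\alpha_i\beta_i$ does not depend on $i$, so $d'_{ij}/d_{ij}=\alpha_i\alpha_j/\kappa$.

Now put $M:=B^{1/2}DB^{1/2}$ and take $V=B^{-1/2}QB^{1/2}$ with $Q$ orthogonal. Both conditions reduce to $\operatorname{diag}(QMQ^\top)=0$. This map takes values in the hyperplane of vectors with sum zero. It is a submersion at $I$, since a rotation in the $(i,j)$-plane has derivative $\pm2m_{ij}(e_i-e_j)$. So its zeros near $I$ form a manifold of dimension $(n-1)(n-2)/2\ge1$. They give inequivalent solutions, because $I$ is the only positive diagonal orthogonal matrix. □

For $n=3$ this is a form of Poncelet's porism; see [4] for related families of simplices. Among the non-negative vectors of a given sparseness in $(0,1)$, those with a zero entry have surface measure zero. Thus for $n\ge3$ almost every instance of the model is non-unique.

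There are also obstructions that allow $W$ to have many zeros.

**Lemma 3.4.** *Let $n\ge3$, and assume that either*

*(i) no entry of $W$ exceeds twice the mean of its row, or*

*(ii) $\{1,\dots,n\}$ has a partition into two parts such that the support of every row of $W$ meets both.*

*Then for every $\sigma\in(0,1)$ and $T\ge n+2$ there is an $H$ such that $WH$ has inequivalent solutions with $n$ sources of sparseness $\sigma$.*

*Proof.* Choose a positive vector $ae+q$ of sparseness $\sigma$, with $q\perp e$. For a unit vector $f\perp e,q$ put

$$h(f):=ae+\cos\theta\,q+\sin\theta\,\|q\|f.$$

For a fixed small $\theta>0$, all these vectors are positive and null, and $[h(f),h(f')]$ is a fixed positive multiple of $1-\langle f,f'\rangle$. We take $h_i:=h(f_i)$ with linearly independent $f_i$.

(i) Let the $f_i$ be orthonormal and $R:=\frac2nee^\top-I$. As $R$ is orthogonal and $Re=e$, the rows of $RH$ are again of the form $h(f)$. By assumption $WR\ge0$. So $(WR,RH)$ is a solution, and it is inequivalent because $R$ has negative entries.

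(ii) For $i\ne j$, let $\langle f_i,f_j\rangle$ be $1-\delta$ within a part and $0$ across the parts. This Gram matrix is positive definite for $0<\delta<1$. If $i$ lies in the part $S$, define

$$g_{ij}:=1\quad(j\in S),\qquad g_{ij}:=-\delta\,\frac{|S|-1}{n-|S|}\quad(j\notin S).$$

Then $\sum_jg_{ij}[h_i,h_j]=0$. Fix $\delta$ so small that $WG>0$.

The vectors $x_i:=h_i-\varepsilon\sum_jg_{ij}h_j$ satisfy $[x_i,x_i]=O(\varepsilon^2)$. For any $l\neq i$, subtracting $[x_i,x_i]h_l/(2[x_i,h_l])$ makes $x_i$ null. This gives a matrix $V=I-\varepsilon G+O(\varepsilon^2)$ for which $VH$ has positive null rows and

$$WV^{-1}=W+\varepsilon WG+O(\varepsilon^2)>0$$

for small $\varepsilon>0$. One part has at least two elements, so $V$ has a negative entry and the solution is inequivalent. □

### 3.3 Uniqueness

We say that a set of sources is *observed* if it is the support of a row of $W$. For $A\subset\{1,\dots,n\}$, let $K_A\subset\mathbb R^A$ be the convex cone generated by those rows of $W$ whose support lies in $A$.

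**Theorem 3.5** (Uniqueness of sNMF)**.** *Fix a competitor and a set $A\subset\{1,\dots,n\}$. All sources in $A$ are recovered if one of the following holds.*

*(i) $A=\{i\}$ is the intersection of a non-empty family of observed sets, each consisting of $i$ and recovered sources.*

*(ii) $|A|=5$ and every two-element subset of $A$ is observed.*

*(iii) For some $s\ge2$, we have $|A|\ge3201s^3$ and every $s$-element subset of $A$ is observed.*

*(iv) For some weights $0<b_i<1/2$ with $\sum_{i\in A}b_i=1$, the cone*

$$F_b:=\{w\in\mathbb R^A\mid 0\le w_i\le2\langle b,w\rangle\text{ for all }i\in A\}$$

*is a proper subset of $K_A$.*

*In particular, $W$ is identifying if repeated use of these rules reaches every source.*

Recovering sources one after another, as in (i), follows the approach taken for plain NMF in [5]. The proof of (iv) combines centering with a trace identity of the kind that underlies [4]. For (iii) we need one more lemma.

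**Lemma 3.6.** *Let $Z$ be a set of $N=3200s^3$ sources that are not recovered. Then there is a vector $y\ge0$ such that $(Uy)_i<0$ for at least $s$ indices $i\in Z$.*

*Proof.* We may assume that every column of $U$ has at most $s-1$ negative entries in $Z$, since otherwise a unit vector will do.

Positive rescaling does not affect the claim, so let $\langle e,h_i\rangle=\langle e,\tilde h_k\rangle=\tau$. Then $\|h_i\|=1\ge\|\tilde h_k\|$. Append one coordinate to each vector to obtain unit vectors $h_i'$ and $\tilde h_k'$. By lemma 2.1,

$$c_{ik}=\tfrac12\|h_i'-\tilde h_k'\|^2>0\qquad(i\in Z). \tag{4}$$

Write $u^\pm:=\max(\pm u,0)$. By (3), for $i\in Z$,

$$\mu_i:=\sum_ku^-_{ik}c_{ik}=\sum_ku^+_{ik}c_{ik}>0.$$

Thus $\pi_i^\pm(k):=u^\pm_{ik}c_{ik}/\mu_i$ are probability distributions. For each $l\in Z$ draw a column $k_l$ from $\pi_l^-$, and put

$$p_{il}:=\pi_i^+(k_l)/\pi_l^-(k_l).$$

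Note that $p_{ii}=0$. The expectation of $p_{il}$ is the sum of $\pi_i^+(k)$ over all $k$ with $u_{lk}<0$. By our assumption on the columns, $\sum_lp_{il}$ has expectation at most $s-1$. We can therefore fix the $k_l$ such that $\sum_{i,l}p_{il}<sN$.

Let $M:=32s^2$. Averaging over all subsets of $Z$ of size $2M$, we find one on which the $p_{il}$ sum to less than $sN(2M/N)^2=M/25$. Within this subset, fewer than $M$ indices have row sum at least $1/25$. So it contains a set $B$ of $M$ indices with

$$\sum_{l\in B}p_{il}<1/25\qquad(i\in B).$$

Apply lemma 2.4 to the pairs $(h_i',\tilde h'_{k_i})$, $i\in B$, to get $S\subset B$. Put $\gamma_l:=1$ in case (a) and $\gamma_l:=c_{lk_l}$ in case (b). In both cases (4) gives

$$\gamma_l/c_{ik_l}\le25\,\gamma_i/c_{ik_i}\qquad(i,l\in S).$$

Finally let $y:=\sum_{l\in S}\gamma_le_{k_l}/\pi_l^-(k_l)$. For $i\in S$,

$$\frac{(Uy)_i}{\mu_i}\le-\frac{\gamma_i}{c_{ik_i}}+\sum_{l\in S\setminus\{i\}}p_{il}\frac{\gamma_l}{c_{ik_l}}\le\frac{\gamma_i}{c_{ik_i}}\Big(25\sum_{l\in S}p_{il}-1\Big)<0.\qquad\square$$

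*Proof of theorem 3.5.* (i) Suppose that $i$ is not recovered, and fix a column $k$. By lemma 3.2, at most one recovered source $j$ has $u_{jk}\ne0$. Choose a row $w$ of $W$ whose support belongs to the family and avoids this $j$, if there is one. Then $w_iu_{ik}\ge0$ by (2). So row $i$ of $U$ is non-negative, contradicting lemma 3.2.

(ii) Let $A=\{1,\dots,5\}$ and $N_i:=\{k\mid u_{ik}<0\}$. For each pair $\{i,j\}\subset A$ choose a row $w$ with that support, and put $t_{ij}:=w_j/w_i$ and $t_{ji}:=w_i/w_j$. By (2),

$$u_{ik}\ge t_{ij}|u_{jk}|>0\qquad(k\in N_j,\ i\in A\setminus\{j\}). \tag{5}$$

In particular, the $N_i$ are pairwise disjoint.

Assume that no source in $A$ is recovered. Then all $N_j$ are non-empty, and the vectors $y_j:=\sum_{k\in N_j}|u_{jk}|\tilde h_k\in L$ are linearly independent. By (5), for each $i\in A$ the vector

$$h_i+y_i-\sum_{j\in A\setminus\{i\}}t_{ij}y_j$$

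is a non-negative combination of the $\tilde h_k$, so it lies in $L$. By lemma 2.3 there is an $i\le4$ with $\sum_{j\le4,\,j\ne i}t_{ij}y_j-y_i\in L$. Adding the two vectors gives $h_i-t_{i5}y_5\in L$. Hence

$$0\le[h_i,h_i-t_{i5}y_5]=-t_{i5}\sum_{k\in N_5}|u_{5k}|c_{ik}.$$

So $c_{ik}=0$ for $k\in N_5$, and $i$ is recovered by lemma 2.1. This is a contradiction.

Therefore some source in $A$ is recovered, say in column $k$. By (5), $N_j\subset\{k\}$ for all $j\in A$. As these sets are disjoint, at most one source in $A$ is not recovered. Rule (i), applied to two pairs containing that source, recovers it as well.

(iii) Suppose that $3200s^3$ sources in $A$ are not recovered. Take $y$ and $s$ indices as in lemma 3.6. These indices form the support of a row $w$ of $W$, so $\langle w,Uy\rangle<0$. This contradicts $WUy\ge0$.

Hence $A$ contains a set $C$ of $s$ recovered sources. For any $i\in A\setminus C$, the sets $\{i\}\cup(C\setminus\{j\})$, $j\in C$, are observed and have intersection $\{i\}$. So (i) applies.

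(iv) By lemma 2.2, write $h_i=\lambda_i(o+x_i)$ for $i\in A$, where $\lambda_i>0$ and the $x_i$ are pairwise non-collinear unit vectors with $\sum_i b_ix_i=0$. Rescale the competitor such that $\tilde h_k=o+y_k$, with $y_k\in o^\perp$ and $y_k\cdot y_k\le1$. Define $w^k,z^k\in\mathbb R^A$ by

$$w_i^k:=c_{ik}/\lambda_i=1-x_i\cdot y_k,\qquad z_i^k:=u_{ik}.$$

Then $\langle b,w^k\rangle=1$ and $0\le w_i^k\le2$, so $w^k\in F_b$. The value $w_j^k=0$ requires $y_k=x_j$, and the value $w_j^k=2$ requires $y_k=-x_j$. Consequently at most one of the inequalities defining $F_b$ is an equality at $w^k$.

By (2), the linear form $\langle z^k,\cdot\rangle$ is non-negative on $K_A$, hence on $F_b$. But (3) gives $\sum_k\langle z^k,w^k\rangle=0$. So every term vanishes, and $w^k$ minimizes $\langle z^k,\cdot\rangle$ on $F_b$. For each non-zero $z^k$ there is thus a $j\in A$ such that either

- $z^k$ is a positive multiple of $e_j$, and $\tilde h_k=o+x_j$, or
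- $z^k$ is a positive multiple of $2b-e_j$, and $\tilde h_k=o-x_j$.

Let $\alpha_j\ge0$ and $\beta_j\ge0$ be the total multipliers of these two kinds, and put $v:=2\sum_j\beta_j(o-x_j)$. Row $i$ of $H=U\tilde H$ now reads

$$(\lambda_i-\alpha_i)(o+x_i)+\beta_i(o-x_i)=b_iv.$$

So $v\in\operatorname{span}(o,x_i)$ for every $i\in A$, which forces $v=\rho o$ for some $\rho$. Comparing coefficients gives $\lambda_i-\alpha_i=\beta_i$ and $2\beta_i=b_i\rho$.

If $\rho>0$, then every $2b-e_j$ is a positive multiple of some $z^k$, and is therefore non-negative on $K_A$. This means $K_A\subset F_b$, contrary to the hypothesis. Hence all $\beta_j$ vanish, all $z^k$ are non-negative, and lemma 3.2 completes the proof. □

## 4. EXAMPLES AND THRESHOLDS

We apply the results to three classes of mixing matrices. Below, $F$ denotes $F_b$ for $A=\{1,\dots,n\}$ and $b=e/n$.

**Corollary 4.1** (Pairwise mixtures)**.** *Let $n\ge3$. Observing all pairs of sources makes $W$ identifying for every choice of its non-zero entries if and only if $n\ge5$. For $n\ge5$, already $2n$ suitable pairs suffice.*

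*Proof.* For $n\ge5$, take the ten pairs in $\{1,\dots,5\}$, and pair each $i>5$ with any two smaller indices. Apply rule (ii) and then rule (i) repeatedly. For $n\in\{3,4\}$, the matrix with rows $e_i+e_j$ satisfies lemma 3.4(i). □

The standing rank assumption on $W$ is automatic here. On each observed pair, the entries of a kernel vector have opposite signs or are both zero. The vector therefore vanishes on a triangle, and then everywhere.

Following [1], call $W$ *$p$-scattered* if the cone generated by its rows contains

$$C_p:=\{w\ge0\mid\|w\|_1\ge p\|w\|\}.$$

The case $p=1$ means that every source is observed on its own. For $n\geq3$, being sufficiently scattered is equivalent to being $p$-scattered for some $p^2<n-1$ [1].

**Corollary 4.2** (Scattering threshold)**.** *Let $n\ge3$. If $p^2\le n/2$, every $p$-scattered $W$ is identifying. If $\lceil n/2\rceil<p^2\le n-1$, some $p$-scattered $W$ admits inequivalent sNMF solutions. For even $n$ the threshold is thus exactly $p^2=n/2$.*

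*Proof.* For $w\in F$ we have $\|w\|^2\le\|w\|_1\max_i w_i\le\frac2n\|w\|_1^2$. So $F\subset C_p$ when $p^2\le n/2$. The vector $(2,t,\dots,t)$ with $t=(n-2)/(n-1)$ has mean 1 and satisfies $\|w\|^2<\frac2n\|w\|_1^2$. Slightly increasing its first entry gives an element of $C_p\setminus F$. Hence rule (iv) applies.

Now let $p^2>\lceil n/2\rceil$, and split the indices into two parts of size at most $\lceil n/2\rceil$. No non-zero element of $C_p$ is supported in one part. By compactness there is an $\eta>0$ such that $C_p$ lies in the cone of all $w\ge0$ having mass at least $\eta\|w\|_1$ in each part. This cone is polyhedral and full-dimensional. Take its generators as the rows of $W$ and apply lemma 3.4(ii). □

**Corollary 4.3** (Symmetric designs)**.** *Let $n\ge4$ be even, and let the set of rows of $W$ be invariant under all permutations of the coordinates. Then $W$ is identifying if and only if some row has at most $n/2$ non-zero entries and some row has an entry larger than twice its mean.*

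*Proof.* Both conditions are necessary by lemma 3.4, using any partition into halves for the first.

Conversely, average a row with at most $n/2$ non-zero entries over the permutations of an $n/2$-element set containing its support. By symmetry, the cone of the rows then contains the indicator vectors of all $n/2$-element sets. These are the vertices of $\{w\in[0,1]^n\mid\sum_i w_i=n/2\}$, so they generate $F$. The second condition makes the inclusion proper, and rule (iv) applies. □

## 5. CONCLUSION

For three or more sources, prescribed sparseness does not determine a strictly positive factorization. Suitable conditions on the mixing matrix do give uniqueness, however strongly the sources are correlated and without any source being observed on its own. With sparseness prescribed for $H$, the number five for pairwise mixtures is optimal, and so is the scattering threshold $n/2$ in even dimension.

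Two quantitative gaps remain. For odd $n$, the scattering threshold is only located between $n/2$ and $(n+1)/2$. For $s\geq3$, the number of sources from which on all $s$-fold mixtures suffice, with arbitrary proportions, lies between $2s+1$ and $3201s^3$ by lemma 3.4(i) and theorem 3.5(iii). Noisy and overcomplete models are not treated here.

## REFERENCES

[1] G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

[2] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? In *Proc. NIPS 2003*. MIT Press, 2004.

[3] X. Fu, K. Huang and N.D. Sidiropoulos. On identifiability of nonnegative matrix factorization. arXiv:1709.00614, 2017.

[4] P. Gibson, N. Saldanha and C. Tomei. Higher dimensional versions of theorems of Euler and Fuss. arXiv:2210.17350, 2022.

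[5] N. Gillis and R. Rajkó. Partial identifiability for nonnegative matrix factorization. *SIAM J. Matrix Anal. Appl.*, 44(1):27–52, 2023. Numbering as in arXiv:2206.08022.

[6] P.O. Hoyer. Non-negative matrix factorization with sparseness constraints. *Journal of Machine Learning Research*, 5:1457–1469, 2004.

[7] K. Huang, N.D. Sidiropoulos and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Processing*, 62(1):211–224, 2014.

[8] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868, 2019.

[9] A. Milne. The Euler and Grace-Danielsson inequalities for nested triangles and tetrahedra: a derivation and generalisation using quantum information theory. arXiv:1404.0525, 2014.

[10] B.A. Springborn. A unique representation of polyhedral types. Centering via Möbius transformations. arXiv:math/0401005, 2004.

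[11] F.J. Theis, K. Stadlthanner and T. Tanaka. First results on uniqueness of sparse non-negative matrix factorization. In *Proc. EUSIPCO 2005*.
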